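# Rate-Optimal Policy Optimization and Exploration under Transfer Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with a Monte Carlo critic tolerates a weak, average-case form of model misspecification known as transfer error. When the learner must also explore, this tolerance has been expensive. The best known methods, starting with COPOE (Zanette, Cheng and Agarwal, 2021), need $\widetilde O(d^3/\epsilon^3)$ samples with $d$-dimensional features. It has been open whether the $1/\epsilon^2$ rate of value-based methods is compatible with the same robustness.

We show that it is. Our algorithm, ML-PO, has the same approximation term as COPOE and uses $\widetilde O(d^2\ln A/\epsilon^2)$ samples, where $A$ is the number of actions and horizon factors are omitted. On linear Markov decision processes, a change of regression routine lowers this to $\widetilde O(d\ln A/\epsilon^2)$, which is optimal in $d$, $A$ and $\epsilon$. All earlier bounds that we know for this model, including the value-based ones, are at least quadratic in $d$.

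## 1 Introduction

The features given to a reinforcement learning agent rarely describe its environment exactly. A useful guarantee should therefore show both that the agent learns quickly and that it loses little when its model is wrong in places that do not matter.

Current theory provides these two properties separately. Methods based on Bellman backups learn an $\epsilon$-optimal policy in a linear Markov decision process (MDP) at the rate $1/\epsilon^2$, but their standard guarantees require the model to be accurate uniformly over states and actions (Jin et al., 2020; Zanette et al., 2020). Policy optimization with Monte Carlo evaluation needs accuracy only on average over the states of one comparator policy. This quantity is the *transfer error* (Agarwal et al., 2020b).

The closest work to ours is that of Zanette, Cheng and Agarwal (2021). Their algorithm COPOE explores strategically, is robust to transfer error, and improves the $1/\epsilon^{11}$ rate of PC-PG (Agarwal et al., 2020a) to $\widetilde O(d^3/((1-\gamma)^{13}\epsilon^3))$. They ask whether the remaining factor $1/\epsilon$ is the price of robustness. Policy optimization has since reached $1/\epsilon^2$ in linear MDPs (Sherman et al., 2024; Cassel and Rosenberg, 2024; Moulin et al., 2025), but by returning to Bellman backups. Under transfer error, the best rate we know is still $1/\epsilon^3$ (Li et al., 2023).

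We remove this factor with ML-PO (*Multilevel Policy Optimization*). It keeps the policy cover and the cautious optimism of COPOE and changes three things.

- **A nearly unbiased critic in place of an accurate one.** The actor averages noise over its iterations, so only the bias of the critic has to be small. Multilevel Monte Carlo (Blanchet and Glynn, 2015; Asi et al., 2021) gives the bias of a regression on $K$ trajectories at an expected cost of $\log_2K$ trajectories.
- **Uncertainty at every batch size.** The variance of this critic depends on which directions are covered by small batches as well as large ones. We keep one subsampled covariance matrix per batch size. Together they bound the variance, and the bound averages to $\widetilde O(d)$ along the learner's policies.
- **One actor, never restarted.** Optimism takes the form of a random termination with a high payoff, as in Moulin et al. (2025). Our termination probabilities only decrease. This lets a single fixed-share actor run throughout and saves the $\widetilde O(d)$ solver calls of COPOE.

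**Theorem 1 (Informal).** *Under the normalization of Zanette et al. (2021), ML-PO has the transfer error guarantee of COPOE using $\widetilde O\big(\frac{d^2\ln A}{(1-\gamma)^5\epsilon^2}\big)$ samples. On a linear MDP it finds an $\epsilon$-optimal policy using $\widetilde O\big(\frac{d\ln A}{(1-\gamma)^5\epsilon^2}\big)$ samples.*

Theorem 2 is the precise statement. Neither bound has a burn-in term. We do not claim that the dependence on the horizon is optimal.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be a discounted MDP with a measurable state space, $A=|\mathcal A|\ge2$ actions, rewards in $[0,1]$ and start state $s_0$. Put $H=1/(1-\gamma)$. The learner runs trajectories from $s_0$ and may end them at any time. One *sample* is one transition. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$.

For a stationary policy $\pi$, let $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi((s_t,a_t)\in\cdot)$. We use the same symbol for its state marginal. The value functions are $V^\pi$ and $Q^\pi$, and $Q^\pi(\cdot\,;r')$ is the action-value function under another reward $r'$. We write
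$$g(s,\pi)=\sum_a\pi(a|s)g(s,a),\qquad PV(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}V(s').$$
A uniform mixture of policies draws one of them at the start and follows it for the whole trajectory.

**Definition 1 (Linear MDP).** The MDP is *linear with radius* $W$ if, for every measurable $V:\mathcal S\to[0,3H]$, there is a vector $w$ with $\|w\|_2\le W$ and $r+\gamma PV=\phi^\top w$.

The model of Jin et al. (2020) satisfies this with $W=O(H\sqrt d)$. The normalization of Zanette et al. (2021) gives $W=\widetilde O(H)$.

The notation $\widetilde O$ hides constants and factors polylogarithmic in $d,H,W,1/\epsilon,1/\delta$ and $\ln A$. It does not hide $\ln A$ itself in our bounds. We write $\|x\|_M^2=x^\top Mx$, and $\mathrm{clip}_I$ for the projection onto an interval $I$.

## 3 Algorithm

ML-PO is a single loop of $K=2^L$ iterations. Each iteration calls the critic once, updates the policy once, and offers one feature vector to each of $L$ covariance matrices.

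> **Algorithm 1: ML-PO.** Parameters: $K=2^L,\eta,\beta,\lambda,\iota$.
>
> Let $\pi_1$ be uniform and $\Lambda_{1,\ell}=\lambda I$ for $\ell=1,\dots,L$. For $k=1,\dots,K$:
>
> 1. Define $q_k$ by (2), and obtain $\widehat f_k$ from Algorithm 2.
> 2. Set $\widehat Q_k=2Hq_k+(1-q_k)\widehat f_k$ and
> $$\pi_{k+1}(a|s)=\frac{K}{K+1}\cdot\frac{\pi_k(a|s)e^{\eta\widehat Q_k(s,a)}}{\sum_{a'}\pi_k(a'|s)e^{\eta\widehat Q_k(s,a')}}+\frac1{(K+1)A}.$$
> 3. Let $\phi_k$ be the feature of a fresh draw from $d^{\pi_k}$. For each $\ell$, draw an independent $I_{k,\ell}\sim\mathrm{Bernoulli}(2^{\ell-1}/K)$ and, with $\omega_{k,\ell}$ from (1), set
> $$\Lambda_{k+1,\ell}=\Lambda_{k,\ell}+I_{k,\ell}\,\omega_{k,\ell}(\phi_k)\,\phi_k\phi_k^\top.$$
>
> Return the uniform mixture $\pi^{\rm out}$ of $\pi_1,\dots,\pi_K$.

The policies are stored implicitly. Evaluating $\pi_k(\cdot|s)$ replays the earlier updates at $s$ and takes $O(kLAd^2)$ operations.

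### 3.1 ML-PO: Exploration

**Policy cover.** The critic's data at iteration $k$ start from $\rho_k=\frac1k\sum_{j\le k}d^{\pi_j}$.

**Multilevel uncertainty.** The matrix $\Lambda_{k,\ell}$ records what about $2^\ell$ draws from the cover are likely to reveal. Define
$$\omega_{k,\ell}(x)=\frac1{\max\{1,\ \iota\|x\|^2_{\Lambda_{k,\ell}^{-1}}\}},\qquad \sigma_{k,\ell}(x)=\min\{1,\|x\|^2_{\Lambda_{k,\ell}^{-1}}\}.\tag{1}$$
The weight $\omega_{k,\ell}$ stops one lucky observation from making a rare direction look well covered. The total uncertainty and the termination probability are
$$u_k(s,a)=\sum_{\ell=1}^L\Big(1+2^\ell\sigma_{k,\ell}(\phi(s,a))\Big),\qquad q_k=\min\Big\{1,\frac{64\eta\beta^2u_k}{H}\Big\}.\tag{2}$$
Both are nonincreasing in $k$ at every $(s,a)$.

**Reward bonus.** Imagine that choosing $(s,a)$ ends the trajectory with probability $q_k(s,a)$ and then pays $3H$. The resulting values of $\pi_k$ solve
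$$f_k=r+\gamma PV_k,\qquad Q_k=3Hq_k+(1-q_k)f_k,\qquad V_k(s)=Q_k(s,\pi_k).\tag{3}$$
This system is a $\gamma$-contraction. Since $1+3\gamma H\le3H$, its unique bounded solution takes values in $[0,3H]$.

Termination is equivalent to an ordinary reward bonus. With $b_k=q_k(3H-f_k)$, equation (3) reads $Q_k=r+b_k+\gamma PV_k$. Hence
$$Q_k=Q^{\pi_k}(\cdot\,;r+b_k),\qquad f_k=Q_k-b_k,\qquad 0\le b_k\le3Hq_k.\tag{4}$$
The algorithm never needs to compute $b_k$.

### 3.2 ML-PO: Critic and actor

One trajectory yields a pair $(x,G)$, where $x=\phi(s,a)$ for $(s,a)\sim\rho_k$, and $G\in[0,3H]$ has conditional mean $f_k(s,a)$ (Appendix A). From $m$ such pairs we compute a vector $\widehat w$ by one of three routines.

- **(a) Constrained least squares:** $\widehat w\in\arg\min_{\|w\|_2\le W}\sum_i(x_i^\top w-G_i)^2$.
- **(b) Averaged stochastic gradient:** $w_0=0$, $w_i=w_{i-1}+\frac14(G_i-x_i^\top w_{i-1})x_i$, and $\widehat w=\frac1m\sum_{i=1}^mw_i$.
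- **(c) Ridge regression:** $\widehat w=(\lambda I+\sum_ix_ix_i^\top)^{-1}\sum_ix_iG_i$.

> **Algorithm 2: Critic at iteration $k$.**
>
> 1. Draw $J\ge1$ with $\mathbb P(J=\ell)=2^{-\ell}$. If $J>L$, return $\widehat f_k=0$.
> 2. Collect $2^J$ independent pairs $(x_i,G_i)$ with Algorithm 3.
> 3. Let $g_0=0$. For $1\le\ell\le J$ let $g_\ell=\mathrm{clip}_{[0,3H]}(\phi^\top\widehat w_\ell)$, where $\widehat w_\ell$ is fitted to the first $2^\ell$ pairs.
> 4. Return $\widehat f_k=\mathrm{clip}_{[-1/(2\eta),\,1/(2\eta)]}\big(2^J(g_J-g_{J-1})\big)$.

**Multilevel debiasing.** Before the last clipping, the mean of the output telescopes to the mean of $g_L$, a fit to $K$ trajectories. The expected number of trajectories is only $L$. The argument does not require $\widehat w$ to be linear in the data, which is why it can handle the norm constraint in the definition of transfer error.

**Cautious optimism.** Termination pays $3H$ in (3), while no real policy earns more than $H$. The actor is told the midpoint $2H$. This leaves a margin $Hq_k$ on each side, which absorbs the bias and the variance of the critic. The device adapts the halved bonus of COPOE.

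## 4 Main Result

We use the transfer error of Zanette et al. (2021), evaluated on the iterates of ML-PO.

**Definition 2 (Transfer Error).** Let $\mathcal L(w,\nu,f)=\frac12\mathbb E_\nu(\phi^\top w-f)^2$. For each $k$ choose, as a measurable function of the history before iteration $k$,
$$w_k^\star\in\arg\min_{\|w\|_2\le W}\mathcal L\big(w,\rho_k,\ Q^{\pi_k}(\cdot\,;r+b_k)-b_k\big).$$
For a fixed stationary comparator $\widetilde\pi$, set
$$\mathcal E_k=\mathcal L\big(w_k^\star,\ d^{\widetilde\pi}\circ\mathrm{Unif}(\mathcal A),\ Q^{\pi_k}(\cdot\,;r+b_k)-b_k\big),\qquad\sqrt{\mathcal E}=\frac1K\sum_{k=1}^K\sqrt{\mathcal E_k}.$$
Here $d^{\widetilde\pi}\circ\mathrm{Unif}(\mathcal A)$ draws a state from $d^{\widetilde\pi}$ and an action uniformly.

By (4), the regression target is $f_k$. In a linear MDP we choose $w_k^\star$ with $f_k=\phi^\top w_k^\star$, so that $\mathcal E=0$.

**Theorem 2 (Sample Complexity of ML-PO).** *Fix $\epsilon\in(0,H]$, $\delta\in(0,1)$, $W\ge1$ and a comparator $\widetilde\pi$, and let $B=W+3H$. Take any row of the following table.*

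| Routine | Assumption | $\beta^2$ | Samples |
|---|---|---|---|
| (a) | none | $64dB^2\ln(3K)$ | $\widetilde O(d^2B^2H^3\ln A/\epsilon^2)$ |
| (b) | almost surely, each $w_k^\star$ also minimizes its loss over $\mathbb R^d$ | $30B^2$ | $\widetilde O(dB^2H^3\ln A/\epsilon^2)$ |
| (c) | linear MDP with radius $W$ | $16H^2$ | $\widetilde O(dH^5\ln A/\epsilon^2)$ |

*Set*
$$\lambda=\frac1{W^2},\qquad\iota=\Big\lceil16\ln\frac{10dKW^2}{\delta}\Big\rceil,\qquad\eta=\frac{\epsilon}{384H\beta^2dL\iota^2},\tag{5}$$
*where $K=2^L$ and $L\ge1$ is the smallest integer such that*
$$\eta K\ge\frac{2H}{\epsilon}\ln\frac{5e^2A(K+1)}{\delta}.\tag{6}$$
*Then, with probability at least $1-\delta$, ML-PO uses at most the listed number of samples and*
$$\big(V^{\widetilde\pi}-V^{\pi^{\rm out}}\big)(s_0)\le\epsilon+\frac{2\sqrt{2A\mathcal E}}{1-\gamma}.$$

We compare this with the closest earlier results.

**Same robustness as COPOE.** The approximation term is that of COPOE, including its constant. In both papers $\mathcal E$ is measured on the algorithm's own iterates, so the two numbers need not coincide on a given MDP. Both are built from a policy, a mixture of occupancy measures, a bonus with values in $[0,3H]$, and a norm-constrained fit. At a common radius $W$, any bound on the transfer error that holds uniformly over these objects applies to both algorithms.

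**Fewer samples than COPOE and LPO.** COPOE uses the radius $W=\widetilde O(H^2)$ and needs $\widetilde O(d^3H^{13}/\epsilon^3)$ samples. LPO (Li et al., 2023) needs $\widetilde O(d^3H^8/\epsilon^3)$. At COPOE's radius, row (a) gives $\widetilde O(d^2H^7\ln A/\epsilon^2)$, which improves both in $d$, $H$ and $\epsilon$. Our targets are bounded by $3H$ rather than $O(H^2)$, so the same normalization permits $W=\widetilde O(H)$, which gives Theorem 1. Row (b) saves another factor $d$, still under misspecification, when the norm constraint is inactive.

**Better dimension dependence than value-based methods.** The sharpest bounds we know for linear MDPs have a leading term proportional to $d^2/\epsilon^2$ (Zanette et al., 2020; Wagenmaker et al., 2022; He et al., 2023; Agarwal et al., 2023). The matching lower bounds use exponentially large or infinite action sets. Row (c) replaces $d^2$ by $d\ln A$. It depends on $W$ only logarithmically, so the gain also holds under the normalization of Jin et al. (2020). It is an improvement when $d$ is large compared with $\ln A$ and the horizon. The factor $d\ln A/\epsilon^2$ is necessary.

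**Proposition 3 (Lower bound; Appendix H).** *Let $n,m\ge1$, $A=2^m$, $d=2nm+3$, $\gamma\ge1/2$ and $\epsilon\le H/80$. Suppose an algorithm uses at most $T$ samples and, on every linear MDP of dimension $d$ and radius $3H\sqrt d$ with $A$ actions, returns an $\epsilon$-optimal policy with probability at least $7/8$. Then $T=\Omega(dH^2\ln A/\epsilon^2)$.*

## 5 Technical Analysis

Section 5.1 decomposes the suboptimality and states a bound for each term. Section 5.2 combines these bounds. The lemmas are proved in the appendices.

**Notation.** Let $\mathbb E_k$ denote expectation given the history before iteration $k$. This history determines $\pi_k,\Lambda_{k,\ell},q_k,f_k$ and $w_k^\star$. Define
$$f_k^\star=\mathrm{clip}_{[0,3H]}(\phi^\top w_k^\star),\qquad Q_k^-=Hq_k+(1-q_k)f_k^\star,\qquad Q_k^+=3Hq_k+(1-q_k)f_k^\star.$$
Let $\mu_k$ be the comparator's state occupancy before termination:
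$$\mu_k(\cdot)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^{\widetilde\pi}\Big[\mathbf 1\{s_t\in\cdot\}\prod_{i<t}(1-q_k(s_i,a_i))\Big].$$
Since $q_k$ is nonincreasing in $k$,
$$0=:\mu_0\le\mu_1\le\dots\le\mu_K\le d^{\widetilde\pi}.\tag{7}$$
In all three rows of Theorem 2 we have $\beta\ge3H$ and $\eta\le1/(16H)$.

### 5.1 Regret Decomposition

**Lemma 4 (Performance analysis; Appendix C).** *For every $k$,*
$$\frac{(V^{\widetilde\pi}-V^{\pi_k})(s_0)}{H}\le\underbrace{\int\big[Q_k^-(s,\widetilde\pi)-Q_k^+(s,\pi_k)\big]\mu_k(ds)}_{\text{statistical and actor error}}+\underbrace{2\sqrt{2A\mathcal E_k}}_{\text{approximation error}}+\underbrace{\mathbb E_{d^{\pi_k}}b_k}_{\text{bonus}}.$$

The approximation error is already in its final form. We bound the other two terms.

#### 5.1.1 Statistical error

The population counterpart of $\Lambda_{k,\ell}$ is
$$M_{k,\ell}=\lambda I+\frac{2^\ell}{K}\sum_{j<k}\mathbb E_{d^{\pi_j}}\big[\omega_{j,\ell}(\phi)\,\phi\phi^\top\big].$$
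Let $\mathcal G_k$ be the event that $\Lambda_{k,\ell}\preceq2M_{k,\ell}$ for all $\ell$. It is determined before iteration $k$.

**Lemma 5 (Validity of the covariances; Appendix G).** *With probability at least $1-\delta/5$, all of $\mathcal G_1,\dots,\mathcal G_K$ hold.*

**Lemma 6 (Bias and variance of the critic; Appendix E).** *On $\mathcal G_k$, at every $(s,a)$,*
$$\mathbb E_k\widehat f_k^{\,2}\le10\beta^2u_k,\qquad|\mathbb E_k\widehat f_k-f_k^\star|\le6\eta\beta^2u_k+\frac1{2\eta K}.$$

These are moment bounds at one state-action pair at a time. They need no union bound over states, policies or value functions, which is why $\beta$ does not depend on $d$ in row (c).

The actor's regret will involve the first two moments of $\widehat Q_k$ through
$$\underline Q_k=\mathbb E_k\big[\widehat Q_k-2\eta\widehat Q_k^2\big],\qquad\overline Q_k=\mathbb E_k\big[\widehat Q_k+2\eta\widehat Q_k^2\big].$$

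**Lemma 7 (One-sided errors; Appendix C).** *On $\mathcal G_k$, at every $(s,a)$,*
$$Q_k^-\le\underline Q_k+\frac1{2\eta K},\qquad Q_k^+\ge\overline Q_k-\frac1{2\eta K}.$$

#### 5.1.2 Actor error

The weights $\mu_k$ are random and change with $k$. By (7) they only increase, and the fixed-share update can follow such weights at logarithmic cost.

**Lemma 8 (Online regret; Appendix D).** *With probability at least $1-\delta/5$,*
$$\sum_{k=1}^K\int\big[\underline Q_k(s,\widetilde\pi)-\overline Q_k(s,\pi_k)\big]\mu_k(ds)\le\frac1\eta\ln\frac{5eA(K+1)}{\delta}.$$

#### 5.1.3 Bonus concentration

Level $\ell$ has weight $2^\ell$ in $u_k$, and its matrix is updated at a rate proportional to $2^\ell$. These factors cancel, so every level contributes equally.

**Lemma 9 (Sum of uncertainties; Appendix F).** *With probability at least $1-\delta/5$,* $\ \sum_{k=1}^K\mathbb E_{d^{\pi_k}}u_k\le KdL\iota^2$.

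### 5.2 Sample Complexity Analysis (Proof of Theorem 2)

Assume the events of Lemmas 5, 8 and 9. By (2) and (4), $b_k\le192\eta\beta^2u_k$. Average Lemma 4 over $k$ and apply Lemmas 7–9, using that $\mu_k$ has mass at most one:
$$\big(V^{\widetilde\pi}-V^{\pi^{\rm out}}\big)(s_0)\le\frac{H}{\eta K}\Big(1+\ln\frac{5eA(K+1)}{\delta}\Big)+192H\eta\beta^2dL\iota^2+2H\sqrt{2A\mathcal E}.$$
The first term is at most $\epsilon/2$ by (6). The second equals $\epsilon/2$ by (5).

It remains to count samples. Since $1/\eta$ is polylogarithmic in $K$, condition (6) can be met, and its smallest solution satisfies
$$K=\widetilde O\big(dH^2\beta^2\ln A/\epsilon^2\big).$$

The critic's batch sizes are independent, lie in $[0,K]$ and have mean $L$. For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$. Apply this to the batch sizes divided by $K$. By Markov's inequality, the batch sizes sum to at most $K(2L+\ln(5/\delta))$ with probability $1-\delta/5$. Step 3 of Algorithm 1 adds $K$ trajectories.

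There are never more than $K(K+1)$ trajectories. Each has at most two segments, and a segment is longer than $t$ steps with probability at most $\gamma^t$. So with probability $1-\delta/5$, every segment has length at most $\lceil H\ln(10K(K+1)/\delta)\rceil$.

The total is $\widetilde O(HK)=\widetilde O(dH^3\beta^2\ln A/\epsilon^2)$ samples. Substituting $\beta$ gives the table, and the five failure probabilities sum to $\delta$. ∎

## 6 Discussion

Robustness to transfer error costs nothing in the dependence on $\epsilon$. Zanette et al. (2021) expected that closing the gap would take stronger data reuse. ML-PO instead uses each return in one iteration only. The resulting independence is also what removes a factor $d$ in linear MDPs.

Three questions remain open. Row (c) and Proposition 3 differ by a factor $H^3$. We do not know whether the second factor $d$ in row (a) is necessary when the norm constraint is active. Finally, our guarantee concerns the returned policy, and we have not bounded the regret incurred during learning.

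## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- A. Agarwal, M. Henaff, S. Kakade, W. Sun (2020a). PC-PG: Policy cover directed exploration for provable policy gradient learning. arXiv:2007.08459.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2020b). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261.
- A. Agarwal, Y. Jin, T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford (2021). Stochastic bias-reduced gradient methods. NeurIPS.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- F. Bach, E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS.
- J. Blanchet, P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference.
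- R. Brafman, M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR.
- A. Cassel, A. Rosenberg (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz (2012). Mirror descent meets fixed share (and feels no regret). NeurIPS.
- S. Ganesh, V. Aggarwal (2026). Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein (2026). An online sparsification algorithm from the book. arXiv:2607.23098.
- J. He, D. Zhou, T. Zhang, Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- J. He, H. Zhao, D. Zhou, Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. arXiv:2212.06132.
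- M. Herbster, M. Warmuth (1998). Tracking the best expert. Machine Learning.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. arXiv:1907.05388.
- Y. Li, Y. Wang, Y. Cheng, L. Yang (2023). Low-switching policy gradient with exploration via online sensitivity sampling. arXiv:2306.09554.
- M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, S. Vaswani (2026). Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári (2023). Optimistic natural policy gradient. arXiv:2305.11032.
- H. Luo, C.-Y. Wei, C.-W. Lee (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS.
- A. Moulin, G. Neu, L. Viano (2025). Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900.
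- A. Naskar, V. Aggarwal (2026). Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390.
- U. Sherman, A. Cohen, T. Koren, Y. Mansour (2024). Rate-optimal policy optimization for linear Markov decision processes. arXiv:2308.14642.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML.
- A. Zanette, C.-A. Cheng, A. Agarwal (2021). Cautiously optimistic policy optimization and exploration with linear function approximation. arXiv:2103.12923.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. ICML.

## A Remaining Algorithm Components

To draw from $d^\pi$, run $\pi$ from $s_0$. After each action is chosen and before it is executed, stop with probability $1-\gamma$ and report the current pair.

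> **Algorithm 3: Monte Carlo pair at iteration $k$.**
>
> Draw $j$ uniformly from $\{1,\dots,k\}$, draw $(s,a)\sim d^{\pi_j}$, and set $x=\phi(s,a)$. Continue the same trajectory by repeating the following steps.
>
> 1. Execute $a$, and observe $r(s,a)$ and the next state $s'$.
> 2. With probability $1-\gamma$, return $(x,\,Hr(s,a))$.
> 3. Draw $a'\sim\pi_k(\cdot|s')$. With probability $q_k(s',a')$, return $(x,\,3H)$.
> 4. Set $(s,a)\leftarrow(s',a')$.

The returned label lies in $[0,3H]$. As a function of the initial pair, its mean $g$ satisfies $g=r+\gamma P\big[(3Hq_k+(1-q_k)g)(\cdot,\pi_k)\big]$. By uniqueness in (3), $g=f_k$.

## B Additional Related Literature

Policy covers with Monte Carlo critics come from PC-PG, and one-sided critic errors come from COPOE. Liu et al. (2023) obtain $\widetilde O(d^2/\epsilon^3)$ in linear MDPs by using fresh data to avoid a covering argument. The use of independent samples to save a dimension factor with finitely many actions goes back to Auer (2002) in linear bandits. Lin et al. (2026) reach $1/\epsilon^2$ in linear MDPs with explicitly parameterized policies.

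Randomized multilevel estimates of minimizers are due to Blanchet and Glynn (2015) and Asi et al. (2021). Ganesh and Aggarwal (2026) and Naskar and Aggarwal (2026) use multilevel estimates to control bias in policy gradient and actor-critic methods, in work not aimed at strategic exploration. Paying for an estimator's variance with a bonus is an idea of Luo et al. (2021).

Optimistic termination descends from R-max (Brafman and Tennenholtz, 2002). The randomized form we use follows Cassel and Rosenberg (2024) and Moulin et al. (2025), who restart their actors in each epoch. Fixed share is due to Herbster and Warmuth (1998), and its analysis under time-varying weights to Cesa-Bianchi et al. (2012).

Down-weighting features of high leverage appears in He et al. (2022). Goranci et al. (2026) prove a matrix martingale inequality with an evolving normalization. Lemma 11 below is a statement of the same kind, for which we give a direct proof.

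## C Main Analysis

**Proof of Lemma 4.** Let $D=V^{\widetilde\pi}-V_k$. We have $Q^{\widetilde\pi}\le H$ and $Q^{\widetilde\pi}=f_k+\gamma PD$. Therefore
$$Q^{\widetilde\pi}\le Hq_k+(1-q_k)f_k+\gamma(1-q_k)PD.$$
Average over $a\sim\widetilde\pi(\cdot|s)$ and subtract $V_k(s)$. This gives
$$D(s)\le h(s)+\gamma\big[(1-q_k)PD\big](s,\widetilde\pi),$$
where
$$h(s)=\big[Hq_k+(1-q_k)f_k\big](s,\widetilde\pi)-\big[3Hq_k+(1-q_k)f_k\big](s,\pi_k).$$
Since $D$ is bounded, iterating the inequality yields $D(s_0)\le H\int h\,d\mu_k$.

Next we replace $f_k$ by $f_k^\star$. Let $\chi=|f_k-\phi^\top w_k^\star|$. Since $f_k\in[0,3H]$, we have $|f_k-f_k^\star|\le\chi$, so
$$h(s)\le Q_k^-(s,\widetilde\pi)-Q_k^+(s,\pi_k)+\chi(s,\widetilde\pi)+\chi(s,\pi_k).$$
For any policy $\pi$, the bound $\mu_k\le d^{\widetilde\pi}$ and Jensen's inequality give
$$\int\chi(s,\pi)\,\mu_k(ds)\le\Big(\mathbb E_{s\sim d^{\widetilde\pi}}\sum_a\chi(s,a)^2\Big)^{1/2}=\sqrt{2A\mathcal E_k}.$$
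Finally, (4) gives $(V_k-V^{\pi_k})(s_0)=H\,\mathbb E_{d^{\pi_k}}b_k$. Adding this to the bound on $D(s_0)$ proves the lemma. ∎

**Proof of Lemma 7.** By (2),
$$(1-q_k)\,\eta\beta^2u_k\le Hq_k/64.$$
Indeed, the left side vanishes if $q_k=1$, and otherwise $\eta\beta^2u_k=Hq_k/64$.

Convexity of the square, Lemma 6 and $\eta\le1/(16H)$ give
$$2\eta\,\mathbb E_k\widehat Q_k^2\le8\eta H^2q_k+20(1-q_k)\eta\beta^2u_k\le\tfrac{52}{64}Hq_k.$$
Lemma 6 also gives
$$\big|\mathbb E_k\widehat Q_k-2Hq_k-(1-q_k)f_k^\star\big|\le\tfrac6{64}Hq_k+\tfrac1{2\eta K}.$$
Thus both $\underline Q_k$ and $\overline Q_k$ lie within $Hq_k+\frac1{2\eta K}$ of $2Hq_k+(1-q_k)f_k^\star$. This implies both claims. ∎

## D NPG Guarantees

**Proof of Lemma 8.** Define
$$y_k(s)=\eta\widehat Q_k(s,\widetilde\pi)-\ln\sum_a\pi_k(a|s)e^{\eta\widehat Q_k(s,a)},\qquad Y_k=\int y_k\,d\mu_k.$$

*A pathwise bound.* Let $D_k(s)=\mathrm{KL}(\widetilde\pi(\cdot|s)\,\|\,\pi_k(\cdot|s))$. Every action has probability at least $1/((K+1)A)$ under $\pi_k$, so $0\le D_k\le\ln(A(K+1))$. Dropping the uniform term from the policy update gives
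$$D_{k+1}\le D_k-y_k+\ln(1+1/K).$$
Summation by parts and (7) then give
$$\sum_kY_k\le1+\sum_k\int(D_k-D_{k+1})\,d\mu_k\le1+\sum_k\int D_k\,d(\mu_k-\mu_{k-1})\le\ln(eA(K+1)).\tag{8}$$
The last step uses that the measures $\mu_k-\mu_{k-1}$ are nonnegative and have total mass at most one.

*Passing to conditional moments.* By Jensen's inequality,
$$e^{-y_k(s)}\le\sum_{a,a'}\widetilde\pi(a|s)\pi_k(a'|s)\,e^{\eta(\widehat Q_k(s,a')-\widehat Q_k(s,a))}.$$
We have $|\eta\widehat Q_k|\le1/2$, so each exponent lies in $[-1,1]$. Use $e^z\le1+z+z^2$ on this interval, together with $(z-z')^2\le2z^2+2z'^2$:
$$\mathbb E_ke^{-y_k(s)}\le1-\eta\big[\underline Q_k(s,\widetilde\pi)-\overline Q_k(s,\pi_k)\big].$$

Let $\Delta_k$ be the $k$th summand in the lemma. The measure $\mu_k$ is determined before iteration $k$ and has mass at most one. Jensen's inequality, with the missing mass placed at the value $0$, gives $e^{-Y_k}\le1+\int(e^{-y_k}-1)\,d\mu_k$. Hence
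$$\mathbb E_ke^{-Y_k}\le1-\eta\Delta_k\le e^{-\eta\Delta_k}.$$
It follows that $\mathbb E\exp\sum_k(\eta\Delta_k-Y_k)\le1$. By Markov's inequality, $\eta\sum_k\Delta_k\le\sum_kY_k+\ln(5/\delta)$ with probability at least $1-\delta/5$. Combine this with (8). ∎

## E Regression with Multilevel Monte Carlo

Fix $k$ and condition on a history in $\mathcal G_k$. View the critic's data as the beginning of an i.i.d. sequence $(x_i,G_i)_{i\ge1}$ that is independent of $J$. Then $g_0,\dots,g_L$ are all defined. Fix $(s,a)$, let $x=\phi(s,a)$, and set
$$e_\ell=\mathbb E_k\big(g_\ell(s,a)-f_k^\star(s,a)\big)^2.$$

**Lemma 10 (Error at one level).** *In each row of Theorem 2, $e_\ell\le\beta^2(\sigma_{k,\ell}(x)+2^{-\ell})$ for $1\le\ell\le L$.*

*Proof.* Write $m=2^\ell$, $\Lambda=\Lambda_{k,\ell}$ and $w^\star=w_k^\star$, and let
$$v=\widehat w_\ell-w^\star,\qquad\xi_i=G_i-x_i^\top w^\star,\qquad S=\lambda I+\sum_{i\le m}x_ix_i^\top.$$
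Note that $|\xi_i|\le B$. Because of clipping, the squared error is at most $\min\{9H^2,(x^\top v)^2\}$. Since $\beta\ge3H$ and $m\le K$, it suffices to prove
$$e_\ell\le\beta^2\|x\|^2_{\Lambda^{-1}}+\beta^2/K.\tag{9}$$
By Lemma 12, $S\succeq\Lambda/4$ except with probability $1/K$.

**Row (a).** For fixed $w$ with $\|w\|_2\le W$, put $z_i=\xi_ix_i^\top(w-w^\star)/(4B^2)$. Then $|z_i|\le1/2$. First-order optimality of $w^\star$ gives $\mathbb Ez_i\le0$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, we have $\mathbb E\exp\sum_i(z_i-z_i^2)\le1$. So, except with probability $e^{-t}$,
$$\sum_i\xi_ix_i^\top(w-w^\star)\le\frac14\sum_i\big(x_i^\top(w-w^\star)\big)^2+4B^2t.\tag{10}$$

The ball of radius $W$ has a $(W/m)$-net with at most $(1+2m)^d\le(3K)^d$ points. Take $t=2d\ln(3K)\ge3$. Then (10) holds on the whole net except with probability $1/K$. Moving $w$ by at most $W/m$ within the ball changes the left side by at most $BW$ and the right side by at most $W^2$. Hence (10) holds at $\widehat w_\ell$ with an extra term $2B^2$.

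First-order optimality of $\widehat w_\ell$ gives $\sum_i(x_i^\top v)^2\le\sum_i\xi_ix_i^\top v$. Using also $\lambda\|v\|_2^2\le4$ and $B\ge4$, we obtain
$$\|v\|_S^2\le\tfrac43(2B^2+4B^2t)+4\le8B^2t.$$
Except with probability $2/K$, therefore,
$$(x^\top v)^2\le\|x\|^2_{S^{-1}}\|v\|^2_S\le32B^2t\,\|x\|^2_{\Lambda^{-1}}=\beta^2\|x\|^2_{\Lambda^{-1}}.$$
The exceptional event contributes at most $18H^2/K$ to $e_\ell$. This proves (9).

**Row (b).** The argument is a directional version of the analysis of Bach and Moulines (2013). Let $\Sigma=\mathbb Ex_ix_i^\top\preceq I$, $T=I-\Sigma/4$ and $v_i=w_i-w^\star$. The assumption of this row says that $\mathbb E\xi_ix_i=0$. Hence
$$v_i=Tv_{i-1}+\tfrac14n_i=-T^iw^\star+\tfrac14\sum_{j\le i}T^{i-j}n_j,$$
where the martingale difference $n_i$ is $(\xi_i-x_i^\top v_{i-1})x_i$ minus its conditional mean. Since $x_i$ is independent of $v_{i-1}$ and $\|x_i\|_2\le1$,
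$$\mathbb En_in_i^\top\preceq2\big(B^2+\|\mathbb Ev_{i-1}v_{i-1}^\top\|_{\rm op}\big)\Sigma.$$

We claim that $\mathbb Ev_iv_i^\top\preceq3B^2I$ for all $i$. This holds for $i=0$. If it holds below $i$, then $\mathbb En_jn_j^\top\preceq8B^2\Sigma$ for $j\le i$. Using $\sum_{t\ge0}T^t\Sigma\preceq4I$, we get
$$\mathbb Ev_iv_i^\top\preceq W^2I+\frac{B^2}2\sum_{t\ge0}T^{2t}\Sigma\preceq3B^2I,$$
which proves the claim.

Now let $R_j=\frac1m\sum_{t=0}^{m-j}T^t$ and $R=R_1$. Averaging the iterates gives $v=-TRw^\star+\frac14\sum_{j\le m}R_jn_j$. These matrices are all functions of $\Sigma$, and they satisfy $0\preceq R_j\preceq R\preceq I$ and $mR\Sigma\preceq4I$. Therefore
$$\mathbb Evv^\top\preceq W^2R^2+\frac{B^2}{2}mR^2\Sigma\preceq3B^2R\preceq15B^2(I+m\Sigma)^{-1}.$$
Since $\lambda\le1$, $\omega_{j,\ell}\le1$ and $k\le K$, we have $I+m\Sigma\succeq M_{k,\ell}\succeq\Lambda/2$. Thus $e_\ell\le30B^2\|x\|^2_{\Lambda^{-1}}$, which proves (9).

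**Row (c).** Condition on the $m$ sampled state-action pairs. The $\xi_i$ are then independent, with mean zero and variance at most $9H^2/4$. Since $v=S^{-1}(\sum_ix_i\xi_i-\lambda w^\star)$, the conditional mean of $(x^\top v)^2$ is at most
$$\big(\tfrac94H^2+\lambda W^2\big)\|x\|^2_{S^{-1}}\le4H^2\|x\|^2_{S^{-1}}.$$
When $S\succeq\Lambda/4$, this is at most $16H^2\|x\|^2_{\Lambda^{-1}}$. The complementary event contributes at most $9H^2/K$. This proves (9). ∎

**Proof of Lemma 6.** Let $F$ be the critic's output at $(s,a)$ before the last clipping. Lemma 10 gives $\sum_{\ell=1}^L2^\ell e_\ell\le\beta^2u_k$. Also $e_0\le9H^2\le\beta^2u_k$. Hence
$$\mathbb E_kF^2=\sum_{\ell=1}^L2^\ell\,\mathbb E_k(g_\ell-g_{\ell-1})^2\le2\sum_{\ell=1}^L2^\ell(e_\ell+e_{\ell-1})\le6\sum_{\ell=1}^L2^\ell e_\ell+4e_0\le10\beta^2u_k.$$
Clipping cannot increase the second moment, which proves the first claim.

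The mean telescopes to $\mathbb E_kF=\mathbb E_kg_L$. Since $Ke_L\le\beta^2u_k$,
$$|\mathbb E_kF-f_k^\star|\le\sqrt{\beta^2u_k/K}\le\frac{\eta\beta^2u_k}2+\frac1{2\eta K}.$$
Clipping moves $F$ by $(|F|-\frac1{2\eta})_+\le\eta F^2/2$. This adds at most $5\eta\beta^2u_k$ to the bias. ∎

## F Concentration of Bonuses

**Proof of Lemma 9.** We apply the elliptic potential argument (Abbasi-Yadkori et al., 2011) at each level. Fix $\ell$ and let
$$X_k=I_{k,\ell}\,\sigma_{k,\ell}(\phi_k),\qquad z_k=I_{k,\ell}\min\big\{\|\phi_k\|^2_{\Lambda_{k,\ell}^{-1}},\,1/\iota\big\}.$$
Then $X_k\le\iota z_k$ and $\det\Lambda_{k+1,\ell}=(1+z_k)\det\Lambda_{k,\ell}$. Since $z\le2\ln(1+z)$ on $[0,1]$,
$$\sum_kX_k\le2\iota\ln\frac{\det\Lambda_{K+1,\ell}}{\lambda^d}\le2\iota d\ln(1+KW^2)\le\frac{d\iota^2}8.$$

Because $X_k\in[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. By Markov's inequality, except with probability $\delta/(5L)$,
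$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\ln\frac{5L}\delta\le\frac{d\iota^2}4+\frac\iota8.$$
Finally, $2^\ell\,\mathbb E_{d^{\pi_k}}\sigma_{k,\ell}(\phi)=2K\,\mathbb E_kX_k$. A union bound over the levels gives
$$\sum_k\mathbb E_{d^{\pi_k}}u_k\le KL\Big(1+\frac{d\iota^2}2+\frac\iota4\Big)\le KLd\iota^2.\qquad∎$$

## G Covariance Matrix Estimation

The first lemma allows an arbitrarily small regularizer. This keeps the dependence on $W$ logarithmic in row (c).

**Lemma 11 (Adaptive covariance concentration).** *Let $\iota\ge1$ be an integer and $\lambda>0$. Let $v_k$ be a bounded random vector revealed at step $k$, and let $\mathbb E_k$ condition on the earlier steps. Define*
$$\Lambda_1=M_1=\lambda I,\qquad\Lambda_{k+1}=\Lambda_k+v_kv_k^\top,\qquad M_{k+1}=M_k+2\,\mathbb E_kv_kv_k^\top.$$
*If $\|v_k\|^2_{\Lambda_k^{-1}}\le1/\iota$ for all $k$, then $\mathbb P(\Lambda_k\not\preceq2M_k)\le dk\,2^{-\iota}$.*

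*Proof.* Let $\Phi_k=\mathrm{tr}\big[(M_k^{-1}\Lambda_k)^\iota\big]$. The eigenvalues of $M_k^{-1}\Lambda_k$ are positive, so $\Lambda_k\not\preceq2M_k$ implies $\Phi_k>2^\iota$. Also $\Phi_1=d$. By Markov's inequality, it suffices to show that $\mathbb E_k\Phi_{k+1}\le\Phi_k+d$.

The matrix $N=M_{k+1}^{-1/2}$ is known before step $k$. Put $C=N\Lambda_kN$, $z=Nv_k$ and $Y=\mathbb E_kzz^\top$. Then
$$\Phi_{k+1}=\mathrm{tr}\big[(C+zz^\top)^\iota\big],\qquad NM_kN=I-2Y\succ0.$$

*Upper bound on $\Phi_{k+1}$.* Let $c_i=z^\top C^iz$, so that $c_{-1}=\|v_k\|^2_{\Lambda_k^{-1}}\le1/\iota$. By the spectral theorem, $c_i=\int t^{i+1}\nu(dt)$ for a positive measure $\nu$ on $(0,\infty)$ of mass $c_{-1}$. Chebyshev's inequality for two increasing functions gives
$$c_ic_j\le c_{-1}c_{i+j+1}\qquad(i,j\ge0).$$

Expand $(C+zz^\top)^\iota$ into words. A word with $n\ge1$ factors $zz^\top$ has trace $c_{i_1}\cdots c_{i_n}$, where the indices are nonnegative and sum to $\iota-n$. By the last display, this trace is at most $\iota^{1-n}c_{\iota-1}$. Moreover
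$$\sum_{n\ge1}\binom\iota n\iota^{1-n}=\iota\big((1+1/\iota)^\iota-1\big)\le2\iota.$$
Therefore
$$\mathbb E_k\Phi_{k+1}\le\mathrm{tr}\,C^\iota+2\iota\,\mathrm{tr}(C^{\iota-1}Y).$$

*Lower bound on $\Phi_k$.* By similarity, $\Phi_k=\mathrm{tr}\big[(C^{1/2}(I-2Y)^{-1}C^{1/2})^\iota\big]$. The map $X\mapsto\mathrm{tr}X^\iota$ is convex on positive semidefinite matrices. Its tangent at $C$, together with $(I-2Y)^{-1}-I\succeq2Y$, gives
$$\Phi_k\ge\mathrm{tr}\,C^\iota+2\iota\,\mathrm{tr}(C^\iota Y).$$

*Conclusion.* For $t\ge0$ we have $\iota t^{\iota-1}(1-t)\le1$. Subtracting the two bounds gives
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le2\iota\,\mathrm{tr}\big((C^{\iota-1}-C^\iota)Y\big)\le2\,\mathrm{tr}\,Y\le d.\qquad∎$$

**Proof of Lemma 5.** Apply Lemma 11 at level $\ell$ with $v_k=\sqrt{I_{k,\ell}\,\omega_{k,\ell}(\phi_k)}\,\phi_k$. The norm condition holds by (1), and the lemma's matrices are exactly $\Lambda_{k,\ell}$ and $M_{k,\ell}$. By a union bound over $k$ and $\ell$, the failure probability is at most $dK^2L\,2^{-\iota}\le\delta/5$. ∎

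**Lemma 12 (Fresh batches dominate the stored covariance).** *Condition on a history in $\mathcal G_k$. Let $x_1,\dots,x_m$ be the features of $m=2^\ell$ independent draws from $\rho_k$. With probability at least $1-1/K$,*
$$\lambda I+\sum_ix_ix_i^\top\succeq\tfrac14\Lambda_{k,\ell}.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent $d\times d$ matrices satisfy $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ except with probability $de^{-1/(8R)}$.

Write $M=M_{k,\ell}$. Let $j_i$ be the index of the cover policy that generated $x_i$, and set
$$Z_i=\frac kK\,\mathbf 1\{j_i<k\}\,\omega_{j_i,\ell}(x_i)\,x_ix_i^\top\preceq x_ix_i^\top.$$
These matrices are independent, and $\lambda I+\sum_i\mathbb EZ_i=M$. By (1) and the definition of $\mathcal G_k$,
$$Z_i\preceq\Lambda_{j_i,\ell}/\iota\preceq\Lambda_{k,\ell}/\iota\preceq2M/\iota.$$
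Append $\iota$ deterministic matrices equal to $\lambda I/\iota\preceq M/\iota$, conjugate everything by $M^{-1/2}$, and apply the Chernoff bound with $R=2/\iota$. Except with probability $de^{-\iota/16}\le1/K$,
$$\lambda I+\sum_iZ_i\succeq M/2\succeq\Lambda_{k,\ell}/4.\qquad∎$$

## H Lower Bound

**Proof of Proposition 3.** We use the standard hypercube argument of Assouad. The actions are $\{\pm1\}^m$. The states are $s_0$, contexts $1,\dots,n$, and two absorbing states called good and bad. The reward is $1$ in the good state and $0$ elsewhere. From $s_0$, every action leads to a uniformly random context.

Let $\Delta=20\epsilon/H\le1/4$ and $\theta\in\{\pm1\}^{n\times m}$. In context $i$, action $a$ leads to the good state with probability
$$\frac1m\sum_{j=1}^m\Big(\frac12+\Delta\theta_{ij}a_j\Big),$$
and to the bad state otherwise.

Give each of the three non-context states its own coordinate. Let $\phi(i,a)$ be the average of the $m$ basis vectors indexed by $(i,j,a_j)$. The dimension is $2nm+3$. For $V$ with values in $[0,3H]$, the function $r+\gamma PV$ is linear in $\phi$ with coefficients in $[0,3H]$. So the MDP is linear with radius $3H\sqrt d$.

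For a policy, let $\mathrm{err}$ be the average over $(i,j)$ of the probability that it plays $a_j\ne\theta_{ij}$ in context $i$. Its suboptimality is $2\gamma^2H\Delta\cdot\mathrm{err}\ge10\epsilon\cdot\mathrm{err}$. The assumed guarantee therefore implies, for every $\theta$,
$$\mathbb E_\theta\,\mathrm{err}\le\tfrac1{10}+\tfrac18<\tfrac14.$$

Flipping $\theta_{ij}$ changes only the transitions out of context $i$. It moves a probability in $[1/4,3/4]$ by $2\Delta/m$, so each such transition contributes at most $22\Delta^2/m^2$ to the KL divergence. By the chain rule, the divergence between the two laws of the interaction, averaged over uniform $(\theta,i,j)$, is at most $22\Delta^2T/(nm^2)$.

Suppose that $T\le nm^2/(44\Delta^2)$. By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/2$. For each pair of instances that differ only in $\theta_{ij}$, the two error probabilities at $(i,j)$ sum to at least one minus their total variation distance. So the average of $\mathbb E_\theta\,\mathrm{err}$ is at least $1/4$, a contradiction. Hence $T>nm^2/(44\Delta^2)=\Omega(dH^2\ln A/\epsilon^2)$. ∎
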